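# Bootstrap Inference with the Pooled Bewley Estimator: Sharp Thresholds for the Number of Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sieve wild bootstrap recommended for the pooled Bewley (PB) estimator applies the same $T$ random signs to all $n$ units. This paper asks how many units can share those signs. In a Gaussian cointegrated panel with heterogeneous dynamics and weak or strong cross-sectional dependence, the answer depends on an effective number of units, $\nu_n$. Apart from degenerate parameter values, the bootstrap test has asymptotically exact size if and only if $\nu_n=o(T^2)$. Centring the regressor innovations moves the threshold to $\nu_n=o(T^3)$. Beyond the threshold the signs act as a spurious common factor and the test is conservative, so it does not over-reject at any polynomial growth rate of $n$. Under weak dependence, the bootstrap bias-corrected PB estimator is asymptotically normal and correctly centred for $n=O(T^\theta)$ with any $\theta<4$.

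## 1 Introduction

Inference on a long-run coefficient in a macroeconomic or financial panel must cope with dynamics that differ across units and shocks that are correlated across them. Heterogeneous dynamics are accommodated by the pooled mean group estimator of Pesaran, Shin and Smith (1999), by the panel dynamic OLS estimator of Mark and Sul (2003), and by the PB estimator of Chudik, Pesaran and Smith (2023), hereafter CPS. CPS prove asymptotic normality for independent units when $n$ is of order $T^\theta$, $\theta<2$. For correlated units they recommend a sieve wild bootstrap which, in the spirit of Maddala and Wu (1999), keeps each cross-section of residuals intact. The recommendation rests on simulations with $n,T\le 50$.

Each bootstrap panel contains $nT$ observations but only $T$ random signs. Any effect of those signs that is common to the units survives pooling, however small it is in a single unit. How many units can share one sequence of signs, and what happens when there are too many?

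This paper answers both questions for the first-order model of CPS with Gaussian shocks. The relevant count $\nu_n$ is of order $n$ under independence and is bounded when a strong factor drives both equations. The CPS test is asymptotically exact when $\nu_n=o(T^2)$, even if its $t$-ratio diverges or has a non-normal limit. A centred version is exact when $\nu_n=o(T^3)$. Both thresholds are sharp, and past them the tests under-reject. The bias correction works up to a higher order, so the loss comes from the critical value.

To my knowledge, no earlier result establishes validity of this bootstrap when $n$ grows. The bootstrap unit root tests of Chang (2004) and Palm, Smeekes and Urbain (2011) allow general dependence but hold $n$ fixed, and Trapani (2013) works with a specified factor structure. For stationary panels with common slopes, Gonçalves (2011) allows cross-sectional dependence when the bias is negligible. Gonçalves and Kaffo (2015) and Higgins and Jochmans (2025) reproduce the bias when $n/T$ is bounded. The recent large-$n$ estimator of Chudik, Pesaran and Smith (2025) again requires $\theta<2$ for normality.

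The closest precedent for the failure is Wang and Xu (2022). For a test of high-dimensional means, they give a variance calculation showing that a wild bootstrap of demeaned data is distorted once the dimension reaches the squared sample size. They also prove that a sign-randomization test is valid under arbitrary covariances. My proofs compare the bootstrap with an infeasible exact randomization, as in Toulis (2019), and use Hoeffding's (1952) criterion based on two independent draws. The main new step is an expansion of the mean of the bootstrap score conditional on the signs.

Section 2 sets out the model, the two bootstraps and the results. Section 3 evaluates the formulae in the CPS design, and Section 4 concludes. Appendix A contains the proofs.

## 2 The pooled Bewley bootstrap

For $i=1,\dots,n$ and $t=1,\dots,T$, with $(y_{i0},x_{i0})$ observed, let

$$\Delta y_{it}=c_i-\alpha_i(y_{i,t-1}-\beta x_{i,t-1})+e_{it},\qquad \Delta x_{it}=u_{it},\qquad e_{it}=\delta_iu_{it}+v_{it}.\tag{1}$$

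Put $\rho_i=1-\alpha_i$, $\gamma_i=\delta_i-\beta$ and $w_{it}=\gamma_iu_{it}+v_{it}$. The equilibrium error $\xi_{it}=y_{it}-\beta x_{it}-c_i/\alpha_i$ obeys $\xi_{it}=\rho_i\xi_{i,t-1}+w_{it}$. Variances are written $\sigma_{ui}^2$, $\sigma_{vi}^2$, and so on. Throughout, $c$ and $K$ are positive constants free of $i$, $n$ and $T$.

**Assumption 1 (Coefficients).** $\sup_i|\rho_i|<1$ and $\sup_i|\delta_i|<K$.

**Assumption 2 (Shocks and initial values).** The vectors $(u_{1t},v_{1t},\dots,u_{nt},v_{nt})'$, $t\in\mathbb Z$, are IID $N(0,\Sigma)$, with $E(u_{it}v_{it})=0$, variances at most $K$, and $\lambda_{\min}(\Sigma)\ge c$. Also $\xi_{i0}=\sum_{j\ge0}\rho_i^jw_{i,-j}$.

Define the variance of the leading term of the pooled score, and the effective number of units, by

$$s_n^2=\sum_{i,j=1}^n\frac{2E(u_{it}u_{jt})E(v_{it}v_{jt})-E(u_{it}v_{jt})E(u_{jt}v_{it})}{12\,\alpha_i\alpha_j},\qquad \nu_n=\frac{n^2}{s_n^2}.\tag{2}$$

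**Assumption 3 (Cross-sectional dependence).** $\operatorname{tr}(\Sigma^2)=o(Ts_n^2)$.

**Assumption 4 (Rates).** $n$, $T$ and the number of bootstrap draws $R$ diverge, with $n+R=O(T^K)$.

**Remark 1.** We have $cn\le s_n^2\le Kn^2$ (see Section A.1). Assumption 3 therefore holds whenever $\lambda_{\max}(\Sigma)=o(T)$, and it is automatic if $n=o(T)$. It only excludes strong dependence that nearly drops out of (2). In the factor design of CPS, the four covariances between any two units are nonnegative and of the same order. There $\operatorname{tr}(\Sigma^2)=O(s_n^2)$, and the assumption holds for every $n$.

**Remark 2.** The regressor of one unit may be correlated with the error of another. The high-level inverse moment conditions in Assumption 4 of CPS are not used.

Let $P_i$ project on the demeaned columns of $(y_{i,-1},x_i,x_{i,-1})$. Let $M_i$ be $P_i$ minus the projection on $P_i(\Delta y_i,\Delta x_i)$. The PB estimator and its standard error are

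$$\hat\beta=\frac{\sum_ix_i'M_iy_i}{\sum_ix_i'M_ix_i},\qquad se=\frac{\{\sum_i[x_i'M_i(y_i-\hat\beta x_i)]^2\}^{1/2}}{\sum_ix_i'M_ix_i}.$$

The **original bootstrap** of CPS has three steps.

1. Regress $\Delta y_{it}$ on a constant and $y_{i,t-1}-\hat\beta x_{i,t-1}$, and call the slope $-\hat\alpha_i$. Choose $\hat c_i$ so that $\hat e_{it}=\Delta y_{it}-\hat c_i+\hat\alpha_i(y_{i,t-1}-\hat\beta x_{i,t-1})$ has zero time average. Set $\hat u_{it}=\Delta x_{it}$.
2. For $r=1,\dots,R$, draw independent Rademacher signs $a_1^{(r)},\dots,a_T^{(r)}$. Generate a panel from the estimated version of (1), using the observed initial values and the shocks $a_t^{(r)}(\hat e_{it},\hat u_{it})$. Compute $\hat\beta^{(r)}$ and $se^{(r)}$.
3. Let $\bar\beta^*=R^{-1}\sum_r\hat\beta^{(r)}$. The bias-corrected estimator is $\tilde\beta=2\hat\beta-\bar\beta^*$. Reject $\beta=\beta_0$ at level $\varpi\in(0,1)$ if $|\tilde\beta-\beta_0|/se$ exceeds the $1-\varpi$ empirical quantile of $|\hat\beta^{(r)}-\bar\beta^*|/se^{(r)}$.

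In Step 3 the bias-corrected bootstrap estimates are measured from $\hat\beta$, the true value in the bootstrap panel.

The **centred bootstrap** makes two changes in Step 1. It subtracts the time average from $\hat u_{it}$, and it adds $\Delta x_{it}$ to the regression that delivers $\hat\alpha_i$. The first change moves the threshold, and the second only simplifies the constants. Set $d=2$ for the original bootstrap and $d=3$ for the centred one.

### 2.1 Asymptotic results

Changing the signs of the true shocks leaves the distribution of the panel unchanged, whatever $\Sigma$ may be. Residuals lack this property. In the original bootstrap $\hat e_{it}$ is demeaned and $\hat u_{it}$ is not. This contributes $-\delta_i\sigma_{ui}^2/T$ to the covariance of $\hat u_{is}$ and $\hat e_{it}-\delta_i\hat u_{it}$ at every pair of dates. The bootstrap multiplies this covariance by the same $a_sa_t$ in every unit.

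As a result, the pooled bootstrap score acquires an extra term $G_n(a)$ that depends on the signs alone. It has mean zero and order $n/T$, whereas the genuine sampling noise has order $s_n$. Centring leaves only covariances between nearby dates and reduces the order to $n/T^{3/2}$.

To state the constants, define for $j\ge1$ and $x\in[0,1]$

$$\phi_{ij}=(1+3\rho_i)\rho_i^{j-1}-(1-\rho_i^2)(j-1)\rho_i^{j-2},$$

$$k_{ij}(x)=\frac{\gamma_i\sigma_{ui}^2\sigma_{vi}^2}{\alpha_i\sigma_{wi}^2}\Big[x\phi_{ij}+\frac{1+\rho_i}{2}\rho_i^{j-1}(1+\rho_i^j-\phi_{ij})\Big],\tag{3}$$

where $0^0=1$ and the second term of $\phi_{i1}$ is zero. Let

$$\omega_n^2=\frac1{12}\Big(\frac1n\sum_i\frac{\delta_i\sigma_{ui}^2}{\alpha_i}\Big)^2\ \text{ if }d=2,\qquad \omega_n^2=\sum_{j\ge1}\int_0^1\Big(\frac1n\sum_ik_{ij}(x)\Big)^2dx\ \text{ if }d=3.$$

The ratio of spurious to genuine variance is $\kappa_{nT}^2=\omega_n^2\nu_n/T^d$. Let $\varpi_{nT}$ be the probability of rejecting the true $\beta$.

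**Theorem 1.** *Under Assumptions 1–4, if $\nu_n/T^d\to0$ then $\varpi_{nT}\to\varpi$.*

**Theorem 2.** *Let Assumptions 1–4 hold, and suppose $\liminf\omega_n>0$.*

*(i) $\limsup\varpi_{nT}\le\varpi$.*

*(ii) $\varpi_{nT}\to\varpi$ if and only if $\nu_n/T^d\to0$.*

*(iii) If $\nu_n/T^d\to\infty$, then $\varpi_{nT}\to0$, and the length of the bootstrap confidence interval is of exact order $T^{-1-d/2}$ in probability.*

*(iv) If $\kappa_{nT}\to\kappa<\infty$ and $\lambda_{\max}(\Sigma)=o(s_n)$, then $\varpi_{nT}\to P(|Z_0|>cv_\kappa)$. Here $Z_0,Z_1,Z_2$ are independent standard normals, and $cv_\kappa$ is the $1-\varpi$ quantile of $|Z_0+\kappa Z_1Z_2|$ if $d=2$, and of $|Z_0+\kappa Z_1|$ if $d=3$.*

**Remark 3.** For $d=2$, the condition on $\omega_n$ holds if the $\delta_i$ have one sign and stay away from zero. For $d=3$, it holds if the same is true of the $\gamma_i$ and all $\rho_i\ge0$, as the slope of $k_{i1}$ shows. Part (iii) says that beyond the threshold, additional units no longer improve the rate at which the interval shrinks.

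### 2.2 Bias correction

Because $G_n(a)$ has mean zero, it averages out of the bias estimate.

**Theorem 3.** *Let Assumptions 1–4 hold and $\lambda_{\max}(\Sigma)=o(s_n)$. Suppose $\nu_n=O(T^\theta)$ for some $\theta<4$, and $\nu_n=o(RT^d)$. Then for either bootstrap*

$$T\sqrt{\nu_n}\,\Big(\frac1{6n}\sum_i\sigma_{ui}^2\Big)(\tilde\beta-\beta)\to_dN(0,1).$$

For independent units, this is the distribution that CPS obtain for $\hat\beta$ when $\theta<2$.

## 3 Magnitudes in the CPS design

Take independent units at the midpoint of the CPS Monte Carlo design: $\beta=1$, $\alpha_i=0.25$, $\delta_i=0.5$, $\sigma_{ui}^2=1$ and $\sigma_{vi}^2=0.75$. Then $\nu_n=n/2$. The ratio $\kappa_{nT}^2$ equals $n/(6T^2)$ for the original bootstrap and about $3.48\,n/T^3$ for the centred one.

**Table 1:** Values of $\kappa_{nT}^2$

| $(n,T)$ | (50, 20) | (50, 50) | (3000, 20) | (3000, 50) | (3000, 100) |
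|---|---|---|---|---|---|
| Original | 0.021 | 0.003 | 1.25 | 0.20 | 0.05 |
| Centred | 0.022 | 0.001 | 1.30 | 0.08 | 0.01 |

*Notes: The entries evaluate leading-order formulae and are not simulation results. The first row omits terms of order $n/T^3$.*

The effect is negligible at the sample sizes examined by CPS. It is substantial at $(3000,20)$, one of the sample sizes in Chudik, Pesaran and Smith (2025). With $\kappa^2=1.3$, Theorem 2(iv) gives the centred 5 percent test a limiting size of 0.3 percent.

## 4 Conclusion

The sieve wild bootstrap for the PB estimator is valid under both weak and strong cross-sectional dependence. One sequence of $T$ signs supports exact inference for $o(T^2)$ effective units, or $o(T^3)$ after centring. With more units, inference is conservative outside the degenerate case excluded in Theorem 2. The proofs use Gaussian shocks and the first-order model (1). Non-Gaussian shocks, longer lags and the jackknife version of the test are not covered.

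## Appendix A. Mathematical derivations

### A.1 Notations and definitions

The index $i$ is dropped where possible, and $\lambda\in(0,1)$ is a generic constant. The vector $a$ is one draw of signs, with $a_0=1$, and $E^*$ is expectation over the signs given the data. For time series, bars denote time averages, tildes denote deviations from them, and $\langle f,g\rangle=T^{-1}\sum_t\tilde f_t\tilde g_t$. For unit-level statistics, bars denote averages over $i$.

Write $X=\mathcal O(b_T)$ if, for every $m$, $\|X\|_m=(E|X|^m)^{1/m}\le K_mb_T$ for all large $T$, uniformly in $i$ and $t$. The symbol $\mathcal O(T^{-k+})$ means $\mathcal O(T^{-k+\epsilon})$ for every $\epsilon>0$. An event is *overwhelming* if its complement has probability $O(T^{-k})$ for every $k$. By Assumption 4, such events can be intersected over all $i$ and $r$.

By hypercontractivity, each $L^m$ norm of a Gaussian or Rademacher polynomial of fixed degree is at most a constant times its $L^2$ norm. Hence, for $m\ge2$ and coefficients $c_{st}$ that depend only on the data,

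$$\Big\|\sum_{s\ne t}c_{st}a_sa_t\Big\|_m\le K_m\Big(\sum_{s\ne t}\|c_{st}\|_m^2\Big)^{1/2}.\tag{A.1}$$

**Leading terms.** Let $W_{ts}=(s-1)/T-1\{s>t\}$, so that $\tilde x_t=\sum_sW_{ts}u_s$. Define

$$L(a)=\frac1{\alpha T}\sum_{s,t\ge2,\ s\ne t}W_{ts}a_sa_tu_sv_t,\qquad N(a)=\frac1{T^2}\sum_t\Big(\sum_sW_{ts}a_su_s\Big)^2.$$

Write the date-$t$ shocks as $\Sigma^{1/2}\mathbf g_t$ with $\mathbf g_t$ standard normal, and define $\mathbf A$ by $\sum_iu_{is}v_{it}/\alpha_i=\mathbf g_s'\mathbf A\mathbf g_t$. Then

$$s_n^2=\|\mathbf A\|_F^2/6-\operatorname{tr}(\mathbf A^2)/12\ \ge\ \|\mathbf A\|_F^2/12.$$

Schur's product theorem gives $\|\mathbf A\|_F^2\ge cn$, and $s_n\le Kn$ is immediate. Since $T^{-2}\sum W_{ts}^2\to1/6$ and $T^{-2}\sum W_{ts}W_{st}\to-1/12$, we have $\operatorname{Var}(\sum_iL_i)/s_n^2\to1$.

**Inputs.** An *input* $(\varrho,p,q)$ is a function of the data with $|\varrho|\le\lambda$ and $p_t,q_t=\mathcal O(1)$. Together with $a$ it generates

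$$\Delta x_t^*=u_t^*=a_tp_t,\qquad w_t^*=a_tq_t,\qquad \xi_t^*=\varrho\xi_{t-1}^*+w_t^*,\qquad \xi_0^*=q_0.$$

If $y^*$ is a constant plus $\beta^*x^*+\xi^*$, the matrix $M$ depends only on $(x^*,\xi^*)$. Put $S=x^{*\prime}M\xi^*/T$ and $D=x^{*\prime}Mx^*/T^2$. In the generated panel,

$$T(\hat\beta^*-\beta^*)=\frac{\bar S}{\bar D},\qquad T\sqrt n\,se^*=\frac{[n^{-1}\sum_i(S_i-D_i\bar S/\bar D)^2]^{1/2}}{\bar D}.\tag{A.2}$$

The *true input* is $(\rho,u,w)$ with $q_0=\xi_0$. It gives $S^0$ and $D^0$, which are the sample quantities when all signs equal one. Their joint law over units does not depend on $a$.

Let $\iota=0$ for the original bootstrap and $\iota=1$ for the centred one. Running Step 1 with $\beta+b/T$ in place of $\hat\beta$ gives the *bootstrap input*

$$\begin{aligned}\varrho&=1-\hat\alpha,& q_t&=\widetilde{\Delta y}_t+\hat\alpha(\tilde\xi_{t-1}-b\tilde x_{t-1}/T)-(\beta+b/T)p_t,\\ p_t&=u_t-\iota\bar u,& q_0&=\tilde\xi_0-b\tilde x_0/T-\overline{\Delta y}/\hat\alpha,\end{aligned}\tag{A.3}$$

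where lagged series are demeaned over $0,\dots,T-1$. It gives $S^*(b)$ and $D^*(b)$.

### A.2 Lemmas: Statements and proofs

**Lemma A.1.** *Let $Q$ annihilate a constant and $u^*$, let $\xi_-^*$ be the lag of $\xi^*$, and put $\alpha^*=1-\varrho$. Define*

$$A=\frac{x^{*\prime}Qw^*}T,\quad B=\frac{x^{*\prime}Q\xi_-^*}T,\quad C=\frac{x^{*\prime}Qx^*}{T^2},\quad V=\frac{\xi_-^{*\prime}Q\xi_-^*}T,\quad z=\frac{\xi_-^{*\prime}Qw^*}{TV},$$

$$J=\alpha^*B-A,\quad C_\perp=C-\frac{B^2}{TV},\quad \ell=\frac{(A-Bz)^2}{VC_\perp},\quad \Upsilon=(\alpha^*-z)^2+\frac\ell T.$$

*Then*

$$S=\frac1{\alpha^*}\Big[A+J\,\frac{\ell/T-z(\alpha^*-z)}{\Upsilon}\Big],\qquad D=C-\frac{J^2}{TV\Upsilon}.\tag{A.4}$$

**Proof.** Let $P_2$ project on $(Qx^*,Q\xi_-^*)$. Then $M$ is $P_2$ minus the projection on $P_2\Delta\xi^*$. Since $M\Delta\xi^*=0$ and $\Delta\xi^*=-\alpha^*\xi_-^*+w^*$, we have $M\xi^*=Mw^*/\alpha^*$. Orthogonalizing $Qx^*$ against $Q\xi_-^*$ gives $w^{*\prime}P_2w^*=TV(z^2+\ell/T)$. Therefore

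$$x^{*\prime}P_2\Delta\xi^*=-TJ,\quad \Delta\xi^{*\prime}P_2\Delta\xi^*=TV\Upsilon,\quad \Delta\xi^{*\prime}P_2w^*=TV[\ell/T-z(\alpha^*-z)].$$

Substitution gives (A.4). ∎

Thus $S$ and $D$ are functions of $\varrho$ and of the *moments*, namely $\langle x^*,x^*\rangle/T$ and the other inner products among $x^*,u^*,w^*,\xi_-^*$.

To make expectations finite, fix a smooth function $\varphi\ge c/2$ with bounded derivatives that equals the identity on $[c,\infty)$, with $c$ small. Apply $\varphi$ to the denominators $\langle u^*,u^*\rangle$, $V$ and $\Upsilon$, and to those in $\hat\alpha$. Replace the denominator $C_\perp$ by $\varphi(C_\perp\log^3T)/\log^3T$, and truncate $\hat\alpha-\alpha$ smoothly to a small interval.

From now on $S$ and $D$ denote these modified functions. Each of their derivatives is bounded by a fixed polynomial in the moments, because powers of $\log T$ enter only through $\ell/T$.

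**Lemma A.2.** *(a) For any input, the moments, $S$ and $D$ are $\mathcal O(1)$, while $\langle\xi_-^*,u^*\rangle$ and $\langle\xi_-^*,w^*\rangle$ are $\mathcal O(T^{-1/2})$. If a change or derivative of the input is $\mathcal O(b_T)$, the resulting changes or derivatives obey these bounds multiplied by $b_T$.*

*(b) $1/N(a)=\mathcal O(1)$. For inputs within $\mathcal O(T^{-1/2})$ of the true one, $S=L(a)+\mathcal O(T^{-1/2})$ and $D=N(a)+\mathcal O(T^{-1/2})$. On an overwhelming event the modifications are inactive and $D\ge N(a)/2$.*

*(c) Part (b) applies to (A.3) for any data-dependent $b=\mathcal O(1)$.*

**Proof.** (a) Each moment has the form $T^{-1}\sum_{s,t}k_{st}(\varrho)a_sa_tf_sg_t$ with $f,g\in\{p,q\}$, where $k_{st}$ and its derivatives are bounded. For the two special moments they are bounded by $K(\lambda^{|t-s|}1\{s\ne t\}+1/T)$. Use (A.1) off the diagonal and the triangle inequality on it.

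(b) The quadratic form $N$ has nonzero eigenvalues $\sigma_u^2/[4T^2\sin^2(k\pi/2T)]\ge\sigma_u^2/(\pi k)^2$, for $1\le k<T$. So $N\ge\sigma_u^2\chi_m^2/(\pi m)^2$ for each $m<T$. Taking $m$ large and fixed gives the inverse moments. Taking $m=\lceil\log^2T\rceil$ shows that $N\ge c/\log^2T$ is overwhelming.

At the true input, $\langle u^*,u^*\rangle$, $V$, $z$, $A$ and $C_\perp$ are within $\mathcal O(T^{-1/2})$ of $\sigma_u^2$, $\sigma_\xi^2$, $0$, $\alpha L$ and $N$. By (a), the same holds for nearby inputs. Now use (A.4) and Markov's inequality.

(c) The sample moments have the same law as the moments at the true input. Hence $b$ changes the moments entering $\hat\alpha$ by $\mathcal O(1/T)$, and $\hat\alpha-\alpha=\mathcal O(T^{-1/2})$. The time averages in (A.3) and $\tilde x_t/T$ are also $\mathcal O(T^{-1/2})$. ∎

For the next two lemmas, let $\varepsilon=(\xi_0,u_1,v_1,\dots,u_T,v_T)$. An array $f_t$ is *local* if it is affine in $\varepsilon$, with a bounded constant term and with coefficients on date-$s$ entries bounded by $K\lambda^{|t-s|}$. An *average* is $T^{-1}\sum_tf_tg_t$ with $f,g$ local.

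Let $\mathcal A$ be the class of smooth functions of finitely many forms $T^{-1}\sum k_{st}a_sa_tf_sg_t$, with $f,g$ local and $k_{st}$ bounded and nonrandom. The functions and their derivatives must have polynomial bounds that are uniform in $T$. Averages belong to $\mathcal A$, and every member of $\mathcal A$ is $\mathcal O(1)$.

**Lemma A.3.** *For each average $Y$ there is a first-order differential operator $\mathcal D_Y$ in $\varepsilon$ that maps $\mathcal A$ into itself and satisfies*

$$E[(Y-EY)G\mid a]=T^{-1}E[\mathcal D_YG\mid a],\qquad G\in\mathcal A.\tag{A.5}$$

*Let $Y$ now be a vector of averages. Let $G(y)$ have derivatives up to order three at $EY$ in $\mathcal A$, and fourth derivatives that are $\mathcal O(1)$ along the segment from $EY$ to $Y$. With subscripts denoting derivatives at $EY$,*

$$E[G(Y)-G(EY)\mid a]=E\Big[\frac1T\sum_j\mathcal D_{Y_j}G_j+\frac12\sum_{j,k}\operatorname{Cov}(Y_j,Y_k)G_{jk}\,\Big|\,a\Big]+\mathcal O(T^{-2}).\tag{A.6}$$

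**Proof.** Define $\mathcal D_Y$ on each entry $\varepsilon_s$ by

$$\mathcal D_Y\varepsilon_s=\sum_t\{g_t\operatorname{Cov}(f_t,\varepsilon_s)+E(f_t)\operatorname{Cov}(g_t,\varepsilon_s)\},$$

and extend it by the chain rule. Gaussian integration by parts gives (A.5). The operator maps local arrays to local arrays, so it preserves $\mathcal A$.

Write $\mathring Y=Y-EY$. Taking $G=Y$ in (A.5) and using hypercontractivity gives $\mathring Y=\mathcal O(T^{-1/2})$. For $G\in\mathcal A$,

$$E[\mathring Y_j\mathring Y_kG\mid a]=T^{-1}E[(\mathcal D_{Y_j}Y_k)G+\mathring Y_k\mathcal D_{Y_j}G\mid a].$$

Here $\mathcal D_{Y_j}Y_k$ is a sum of averages with mean $T\operatorname{Cov}(Y_j,Y_k)$. A second use of (A.5) shows that the right side is $\operatorname{Cov}(Y_j,Y_k)E(G\mid a)+\mathcal O(T^{-2})$.

With three centred factors, one use of (A.5) leaves a centred factor in every term, so the expectation is $\mathcal O(T^{-2})$. Taylor's formula with a fourth-order remainder now gives (A.6). ∎

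**Lemma A.4.** *We have $ES^0=\mathcal O(T^{-1+})$, $E[D^*(0)-D^0\mid a]=\mathcal O(T^{-1})$, and*

$$E[S^*(0)-S^0\mid a]=\frac1{T^2}\sum_{1\le s<t\le T}c_{st}a_sa_t+\mathcal O(T^{-2+}),$$

*where the nonrandom coefficients are*

$$c_{st}=-\frac{\delta\sigma_u^2}{\alpha}(W_{ts}+W_{st})+O(\lambda^{t-s})\ \text{ if }d=2,\qquad c_{st}=k_{t-s}\Big(\frac{s-1}T\Big)\ \text{ if }d=3.$$

**Proof.** *Step 1: reduction to a differential operator.* For $h=(h_0,h_1,h_2)$, let $\Phi(h)$ be $S$ at the input

$$\varrho=\rho+h_1,\quad p_t=u_t-h_2,\quad q_t=w_t-h_1\xi_{t-1}-h_0+\beta h_2,\quad q_0=\xi_0-\frac{h_0}{\alpha-h_1}.$$

Then $S^0=\Phi(0)$. By (A.3), $S^*(0)=\Phi(\hat h)$, where $\hat h_1=\alpha-\hat\alpha$, $\hat h_0=\bar e-\hat h_1\bar\xi_-$ and $\hat h_2=\iota\bar u$.

The vector $\hat h$ is a smooth function of averages and vanishes at their means. Its linear terms are

$$\eta_0=\bar e,\qquad \eta_1=\frac1{T\sigma_\xi^2}\sum_te_t^\circ\xi_{t-1},\qquad \eta_2=\iota\bar u,$$

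where $e^\circ=e$ if $d=2$ and $e^\circ=v$ if $d=3$. The associated operators $\mathcal D_0,\mathcal D_1,\mathcal D_2$ annihilate $\xi_0$. They send a date-$t$ shock $\varepsilon_t$ to $\operatorname{Cov}(e_t,\varepsilon_t)$, $\xi_{t-1}\operatorname{Cov}(e_t^\circ,\varepsilon_t)/\sigma_\xi^2$ and $\iota\operatorname{Cov}(u_t,\varepsilon_t)$, respectively.

Let $\Phi(h,\tau)$ be $\Phi(h)$ evaluated at $\varepsilon+\sum_j\tau_j\mathcal D_j\varepsilon$. By parity, $\eta_1$ is uncorrelated with $\eta_0$, $\eta_2$ and $\bar\xi_-$. So (A.6) gives

$$E[S^*(0)-S^0\mid a]=T^{-1}(\mathcal L_0+\mathcal L_1)E[\Phi(h,\tau)\mid a]+\mathcal O(T^{-2}),\tag{A.7}$$

with all derivatives taken at zero, where

$$\mathcal L_0=\partial_{\tau_0}\partial_{h_0}+\partial_{\tau_2}\partial_{h_2}+\tfrac12\sigma_e^2\partial_{h_0}^2+\iota\sigma_u^2(\delta\,\partial_{h_0}\partial_{h_2}+\tfrac12\partial_{h_2}^2),$$

$$\mathcal L_1=\partial_{\tau_1}\partial_{h_1}+\frac{\operatorname{Var}(e_t^\circ)}{2\sigma_\xi^2}\partial_{h_1}^2+\mu\,\partial_{h_1}.$$

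Here $\mu=O(1)$ is $T$ times the mean of the quadratic term of $\hat h_1$. Applying (A.6) to $D$ proves the claim about $D$.

*Step 2: the conditional mean of $\Phi(h,\tau)$.* In this step, order symbols refer to a quantity together with its first two derivatives in $(h,\tau)$ at zero. Terms of third order in $(h,\tau)$ are dropped. By Lemma A.2(b), the modifications can be ignored.

The perturbations of $p_t$ and $q_t$ involve only shocks dated before $t$. To first order they are fixed linear combinations of $1$ and $\xi_{t-1}$. Hence $m_{pp}=Ep_t^2$, $m_{pq}=Ep_tq_t$ and $m_{qq}=Eq_t^2$ do not depend on $t\ge1$ and have zero gradient. Put $\bar\gamma=m_{pq}/m_{pp}$, $r_t=q_t-\bar\gamma p_t$, $v_t^*=a_tr_t$, and

$$H=\langle x^*,u^*\rangle,\qquad Y=\frac1T\sum_tp_tr_t,\qquad F=\frac1T\sum_{1\le s<t}\varrho^{t-s-1}a_sa_tq_sr_t.$$

Then $Ep_tr_t=0$, and $Y$ and $F$ are $\mathcal O(T^{-1/2})$. Up to $\mathcal O(T^{-1/2})$, the moments $\langle u^*,u^*\rangle$, $\langle u^*,\Delta\xi^*\rangle$ and $V$ equal $m_{pp}$, $m_{pq}$ and $m_{qq}/(1-\varrho^2)$. Since $Qw^*=Qv^*$,

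$$A=\langle x^*,v^*\rangle-HY/m_{pp}+\mathcal O(T^{-1}),\qquad z=(1-\varrho^2)F/m_{qq}+\mathcal O(T^{-1}).$$

Summation by parts gives $\langle x^*,\Delta\xi^*\rangle=\mathcal O(T^{-1/2})$. Therefore $J=-x^{*\prime}Q\Delta\xi^*/T=\bar\gamma H+\mathcal O(T^{-1/2})$. By (A.4),

$$\Phi=\frac1{1-\varrho}\Big[\langle x^*,v^*\rangle-\frac{HY}{m_{pp}}-\frac{\bar\gamma(1+\varrho)}{m_{qq}}HF\Big]+\mathcal O(T^{-1+}).$$

Identity (A.5) gives $E(HY\mid a)=\mathcal O(T^{-1})$.

We also have $\operatorname{Cov}(H,F\mid a)=\mathcal O(T^{-1})$. To see this, expand the Gaussian covariance $\operatorname{Cov}(p_sp_t,q_{s'}r_{t'})$. Terms with two covariances tie all four dates together, and their absolute values contribute $O(T^{-1})$. Terms with one covariance and two means contribute

$$T^{-2}\sum_{j,k}\sum_{s,t}c_{st}^{jk}a_sa_ta_{t+j}a_{t+k},\qquad |c_{st}^{jk}|\le K\lambda^{|j|+|k|}.$$

Fix $j$ and $k$. There are $O(T)$ pairs with $s\in\{t,t+j,t+k\}$. Among the remaining pairs, each reduced monomial in $a$ occurs a bounded number of times. Distinct monomials are orthogonal, so the inner sum is $\mathcal O(T\lambda^{|j|+|k|})$, as required.

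Finally, $E(F\mid a)$ is $\mathcal O(T^{-1/2})$ and vanishes at $(h,\tau)=0$. Also $E(H\mid a)$ equals $\sigma_u^2/2+\mathcal O(T^{-1/2})$ plus terms of second order in $(h,\tau)$. Consequently

$$\begin{aligned}E(\Phi\mid a)={}&\frac1T\sum_{s\ne t}W_{ts}a_sa_t\frac{E(p_sr_t)}{1-\varrho}\\&-\frac{\gamma\sigma_u^2}{2\sigma_w^2T}\sum_{s<t}a_sa_t\frac{(1+\varrho)\varrho^{t-s-1}}{1-\varrho}E(q_sr_t)+\mathcal O(T^{-1+}).\end{aligned}\tag{A.8}$$

In (A.8) we may take $r_t=q_t-\gamma p_t$, since this changes only third-order terms. Both sums vanish at $(h,\tau)=0$, which gives $ES^0=\mathcal O(T^{-1+})$.

*Step 3: applying $\mathcal L_0$.* When $h_1=\tau_1=0$, we have $p_t=u_t+\mu_p$ and $r_t=v_t+\mu_r$, with

$$\mu_p=\delta\sigma_u^2\tau_0+\iota\sigma_u^2\tau_2-h_2,\qquad \mu_r=\sigma_v^2\tau_0-h_0+\delta h_2.$$

For $s\ne t$, $E(p_sr_t)=\mu_p\mu_r$ and $E(q_sr_t)=\gamma\mu_p\mu_r+\mu_r^2$. Differentiation gives

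$$\mathcal L_0(\mu_p\mu_r)=-(1-\iota)\delta\sigma_u^2,\qquad \mathcal L_0(\mu_r^2)=-\sigma_v^2+(1-\iota)\delta^2\sigma_u^2.\tag{A.9}$$

When only $h_1$ and $\tau_1$ vary, the arrays are local with mean zero. So $\mathcal L_1$ contributes coefficients of order $\lambda^{|t-s|}$. This proves the case $d=2$.

*Step 4: applying $\mathcal L_1$ when $d=3$.* The quadratic term of $\hat h_1$ is

$$-\frac{\bar\xi_-\bar v+\overline{\xi_-u}\cdot\overline{uv}/\sigma_u^2}{\sigma_\xi^2}-\frac{\overline{\xi_-v}\,(\overline{\xi_-^2}-\sigma_\xi^2)}{\sigma_\xi^4}.$$

Multiplied by $T$, the three products in the numerators have means $\sigma_v^2/\alpha$, $0$ and $2\rho\sigma_\xi^2\sigma_v^2/(1-\rho^2)$, up to $O(1/T)$. Hence $\mu=-(1+3\rho)\sigma_v^2/\sigma_w^2+O(1/T)$.

Write $h=h_1$ and $\tau=\tau_1\sigma_v^2/\sigma_\xi^2$. Up to a term absorbed in the remainder of (A.7),

$$\mathcal L_1=\frac{\sigma_v^2}{\sigma_w^2}\Big[(1-\rho^2)\big(\partial_\tau\partial_h+\tfrac12\partial_h^2\big)-(1+3\rho)\partial_h\Big].$$

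Now $p_t=u_t$, and

$$q_t-w_t=r_t-v_t=(\tau-h)\xi_{t-1}-h\tau\sum_{k=1}^{t-1}\rho^{t-1-k}\xi_{k-1}.$$

For $j=t-s\ge1$, put $\psi_j=(\tau-h)\rho^{j-1}-h\tau(j-1)\rho^{j-2}$. To second order,

$$E(p_sr_t)=\gamma\sigma_u^2\psi_j,\qquad E(p_tr_s)=0,\qquad E(q_sr_t)=\sigma_w^2\psi_j+(\tau-h)^2\sigma_\xi^2\rho^j.$$

Each of these expressions has no constant term and has a linear part proportional to $\tau-h$. A smooth factor $f(h)$ therefore passes through $\mathcal L_1$ as $f(0)$. Moreover,

$$\mathcal L_1\psi_j=\sigma_v^2\phi_j/\sigma_w^2,\qquad \mathcal L_1[(\tau-h)^2\sigma_\xi^2]=-\sigma_v^2.$$

Adding (A.9) with $\iota=1$, the operator $\mathcal L_0+\mathcal L_1$ sends $E(p_sr_t)$ to $\gamma\sigma_u^2\sigma_v^2\phi_j/\sigma_w^2$ and $E(q_sr_t)$ to $\sigma_v^2(\phi_j-\rho^j-1)$. Substituting in (A.7)–(A.8), with $W_{ts}=(s-1)/T$ for $s<t$, yields (3). ∎

**Lemma A.5.** *For data-dependent $b=\mathcal O(1)$, the first two $b$-derivatives of $S^*(b)$ and $D^*(b)$ are $\mathcal O(T^{-1/2})$. Moreover $E[\partial_bS^*(0)\mid a]=\mathcal O(T^{-1})$.*

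**Proof.** From (A.3), $\partial_bp_t=0$, $\partial_b\varrho=\mathcal O(T^{-1})$, $\partial_bq_0=\mathcal O(T^{-1/2})$ and $\partial_bq_t=-\alpha\tilde x_t/T+\mathcal O(T^{-1})$. The second derivatives are $\mathcal O(T^{-1})$. Lemma A.2(a) gives the first claim, and it also gives $\partial_bz=\mathcal O(T^{-1})$.

The fraction in (A.4) is thus $\mathcal O(T^{-1/2})$, with derivative $\mathcal O(T^{-1})$. Also $\langle u^*,\partial_bw^*\rangle=-\alpha\langle x,u\rangle/T+\mathcal O(T^{-1})=\mathcal O(T^{-1})$. Hence

$$\partial_bS^*(0)=-T^{-2}\sum_{s,t}W_{ts}a_sa_tu_s\tilde x_t+\mathcal O(T^{-1}).$$

The first term has conditional mean $-\sigma_u^2T^{-2}\sum W_{ts}^2a_sa_t$, which is $\mathcal O(T^{-1})$ by (A.1). ∎

**Lemma A.6.** *If each $U_i$ is a function of $a$ and of the shocks of unit $i$, and is even in those shocks, then*

$$\Big\|\sum_i\{U_i-E(U_i\mid a)\}\Big\|_2^2\le K\operatorname{tr}(\Sigma^2)\max_i\|U_i\|_2^2.$$

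**Proof.** This is the Hermite expansion argument of Lancaster (1957). Let $\bar r_{ij}$ be the largest canonical correlation between $(u_{it},v_{it})$ and $(u_{jt},v_{jt})$. Assumption 2 gives $\sum_{i,j}\bar r_{ij}^2\le K\operatorname{tr}(\Sigma^2)$.

Expand $U_i$ and $U_j$ in Hermite polynomials of the canonical variables at all dates. Only matching polynomials are correlated, and those of degree $k$ have absolute correlation at most $\bar r_{ij}^k$. Evenness excludes degree one, so $|\operatorname{Corr}(U_i,U_j\mid a)|\le\bar r_{ij}^2$. Sum over $i$ and $j$, and average over $a$. ∎

The variables $S^0$, $D^0$, $L$, $N$, $S^*(b)$ and $D^*(b)$, with $b$ nonrandom, are even in this sense. Define

$$b_n=\frac{E\bar S^0}{E\bar D^0},\qquad G_n(a)=\frac1{T^2}\sum_i\sum_{s<t}c_{i,st}a_sa_t.$$

By Lemma A.4, $b_n=\mathcal O(T^{-1+})$. Let $\hat b=T(\hat\beta-\beta)$ on the overwhelming event of Lemma A.2(b) for the sample, and $\hat b=0$ otherwise. Then $\hat b=\mathcal O(1)$. On an overwhelming event, every bootstrap draw is described by (A.2) with $S^*(\hat b)$ and $D^*(\hat b)$.

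**Lemma A.7.** *In the sample, $\sum_i(S_i^0-b_nD_i^0)=\sum_iL_i+o_p(s_n)$. In the bootstrap,*

$$\sum_i\{S_i^*(\hat b)-b_nD_i^*(\hat b)\}=\sum_iL_i(a)+G_n(a)+\mathcal R(a).$$

*For every $\epsilon>0$,*

$$(E^*\mathcal R^2)^{1/2}=o_p(s_n)+O_p(nT^{-2+\epsilon}),\tag{A.10}$$

$$\{E^*[\bar D^*(\hat b)-E\bar D^0]^2\}^{1/2}=O_p(T^{1/2}s_n/n+T^{-1}).\tag{A.11}$$

**Proof.** By Lemma A.6 and Assumption 3, a sum of even $\mathcal O(T^{-1/2})$ variables differs from its conditional mean by $o(s_n)$ in $L^2$. Apply this to $S_i^0-b_nD_i^0-L_i$, whose means sum to zero. This proves the first claim and gives $\hat b=O_p(s_n/n+T^{-1+\epsilon})$.

Apply it next to $S_i^*(0)-b_nD_i^*(0)-L_i(a)$. By Lemma A.4, the conditional means sum to $G_n(a)+\mathcal O(nT^{-2+})$.

It remains to move from $b=0$ to $b=\hat b$. By Lemmas A.5 and A.6, the linear and quadratic Taylor terms have bootstrap root mean square

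$$|\hat b|\{o_p(s_n)+O_p(n/T)\}+\hat b^2O_p(nT^{-1/2}).$$

Since $s_n\le Kn$, this satisfies (A.10).

For (A.11), Lemma A.6 bounds $\bar D^*(0)-E[\bar D^*(0)\mid a]$, Lemma A.4 bounds $E[\bar D^*(0)\mid a]-E\bar D^0$, and Lemma A.5 bounds the effect of $\hat b$. ∎

Put $X=\sum_iL_i/s_n$ and $\Psi=n^{-1}\sum_i(L_i-N_i\bar L/\bar N)^2$. Let $\mathbf X(a)=(X,\bar L,\bar N,\overline{L^2},\overline{LN},\overline{N^2})$. This vector has bounded moments, and its law does not depend on $a$. Consider a subsequence along which it converges in distribution, and denote the limits of $X$, $\bar N$ and $\Psi$ by $X_\infty$, $N_\infty$ and $\Psi_\infty$.

**Lemma A.8.** *(a) For independent draws $a,a'$, and smooth bounded functions $f_1,f_2$ with bounded gradients, $E|\operatorname{Cov}\{f_1(\mathbf X(a)),f_2(\mathbf X(a'))\mid a,a'\}|\to0$.*

*(b) $E(X/\bar N)=0$. The limit $X_\infty$ has the law of $\varsigma Z_0$, with $\varsigma>0$ independent of $Z_0$. If $\lambda_{\max}(\Sigma)=o(s_n)$, then $\varsigma=1$.*

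*(c) $\Psi_\infty>0$ almost surely, and $X_\infty^2/\Psi_\infty$ has no atoms.*

*(d) If $\nu_n\ge T$, then $N_\infty$ and $\Psi_\infty$ are constants.*

**Proof.** (a) By symmetry we may take $a'$ to be all ones. Stack the $\mathbf g_t$ in $\mathbf g$, and let $\Lambda_a$ multiply block $t$ by $a_t$. Each of $X$, $L_i$ and $N_i$ has the form $\mathbf g'\Lambda_a\mathbf B\Lambda_a\mathbf g$, where $\mathbf B$ is symmetric with blocks satisfying $\|\mathbf B_{st}\|_F\le K/T$.

Use the Gaussian identity

$$\operatorname{Cov}\{F_1(\mathbf g),F_2(\mathbf g)\}=\int_0^1E[\nabla F_1(\mathbf g)'\nabla F_2(\mathbf g^x)]\,dx,$$

where $\mathbf g^x$ is a standard normal copy with correlation $x$. By the chain rule, it suffices to show that $\mathbf g'\Lambda_a\mathbf B\Lambda_a\mathbf C\mathbf g^x$ tends to zero in $L^2$, uniformly over such matrices $\mathbf B$ and $\mathbf C$.

Its conditional mean is $x\sum_{s,t}a_sa_t\operatorname{tr}(\mathbf B_{st}\mathbf C_{ts})=\mathcal O(1/T)$. Its expected conditional variance is at most

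$$KE\|\mathbf B\Lambda_a\mathbf C\|_F^2=K\sum_t\|\mathbf B_{\cdot t}\mathbf C_{t\cdot}\|_F^2\le K/T.$$

(b) The time reversal $t\mapsto T+2-t$ on $\{2,\dots,T\}$ changes the sign of $W_{ts}$ for $s\ne t$. It therefore sends $X$ to $-X$. It fixes $N_i$, whose kernel is proportional to $(\min(s,t)-1)(T+1-\max(s,t))$. Hence $E(X/\bar N)=0$, and the nonzero eigenvalues of the form $X$ come in pairs $\pm\lambda_k$.

It follows that $X$ has the law of $\varsigma_nZ_0$, where $\varsigma_n^2=4\sum_{k\ge1}\lambda_k^2Z_k^2$ and $E\varsigma_n^2\to1$. The inequality $E\exp(-x\varsigma_n^2)\le(1+2xE\varsigma_n^2)^{-1/2}$ rules out limiting mass at zero. Finally, $\max_k|\lambda_k|\le K\lambda_{\max}(\Sigma)/s_n$, so $\operatorname{Var}(\varsigma_n^2)\to0$ under the stated condition.

(c) Since $\Sigma\ge cI$, each $v_{it}$ contains an independent $N(0,c)$ component. Conditional on everything else, the $L_i$ are independent normals, with means $m_i$ and variances $cN_i/\alpha_i^2+\mathcal O(T^{-1/2})$. The conditional law of large numbers and $\bar L/\bar N=O_p(1)$ give

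$$\Psi=\frac1n\sum_i(m_i-N_i\bar L/\bar N)^2+\frac cn\sum_i\frac{N_i}{\alpha_i^2}+o_p(1).$$

Thus $\Psi_\infty\ge cN_\infty/4$. Lemma A.2(b) and Jensen's inequality then give $E\Psi_\infty^{-1}<\infty$.

Fix $k\ge0$. The variable $\Pi_n=\bar N^2(X^2-k\Psi)$ is a Gaussian polynomial of degree at most eight. Carbery and Wright (2001) show that every nonzero polynomial of this kind satisfies $P(|\Pi_n|\le\epsilon\|\Pi_n\|_2)\le K\epsilon^{1/8}$, in any dimension. So the limit of $\Pi_n$ either has no atom at zero or vanishes almost surely.

The second case means $X_\infty^2=k\Psi_\infty$. This is impossible, because (b) implies $X_\infty\ne0$ almost surely and $EX_\infty^{-2}=\infty$.

(d) By Lemma A.6, the averages in $\mathbf X$ have variance at most $K\operatorname{tr}(\Sigma^2)/n^2=o(T/\nu_n)$. ∎

**Lemma A.9.** *We have $EG_n=0$ and $G_n=\mathcal O(nT^{-d/2})$. If $\omega_n\to\omega$, then $T^{d/2}G_n/n\to_d\omega\Xi$, where $\Xi=Z_1Z_2$ if $d=2$ and $\Xi=Z_1$ if $d=3$.*

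**Proof.** The first two claims follow from Lemma A.4 and (A.1).

Let $d=2$, and put $l_s=(s-1)/T-1/2$. For $s\ne t$ we have $W_{ts}+W_{st}=l_s+l_t$. Therefore

$$\frac1T\sum_{s<t}(W_{ts}+W_{st})a_sa_t=\frac1T\Big(\sum_sl_sa_s\Big)\Big(\sum_ta_t\Big)+\frac1{2T}\to_d\frac{Z_1Z_2}{\sqrt{12}}.$$

The geometrically decaying coefficients contribute only $\mathcal O(nT^{-3/2})$ to $G_n$.

For $d=3$, the variance of $T^{3/2}G_n/n$ is $\omega_n^2+o(1)$. Lags up to $m$ form a normalized sum of bounded $m$-dependent variables, which is asymptotically normal. The remaining lags have variance $O(\lambda^m)$. ∎

### A.3 Proofs of the theorems

**Proof of Theorems 1 and 2.** Let $\sigma_n=s_n+nT^{-d/2}$. It suffices to consider subsequences along which $\mathbf X$ converges in distribution, $\omega_n\to\omega$ and $s_n/\sigma_n\to\zeta\in[0,1]$. The case $\zeta=1$ is $\nu_n/T^d\to0$, and the case $\zeta=0$ is $\nu_n/T^d\to\infty$.

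Use a subscript $r$ for evaluation at $a^{(r)}$, and put $U_r=(s_nX_r+G_{n,r})/\sigma_n$. By (A.2), Lemmas A.2 and A.7, and the Cauchy–Schwarz inequality,

$$\frac n{\sigma_n}\{T(\hat\beta^{(r)}-\hat\beta)-b_n\}=\frac{U_r}{\bar N_r}+\epsilon_r,\tag{A.12}$$

where $\epsilon_r\to_p0$ for each $r$ and $R^{-1}\sum_r|\epsilon_r|\to_p0$.

Since the law of $\mathbf X(a)$ is free of $a$, Lemma A.8(a) makes $\mathbf X_1$, $\mathbf X_2$, $G_{n,1}/\sigma_n$ and $G_{n,2}/\sigma_n$ asymptotically mutually independent. The variables $U_r/\bar N_r$ are exchangeable with bounded moments, and they have mean zero by Lemmas A.8(b) and A.9. Their pairwise covariance tends to zero, so their average tends to zero in $L^2$. Hence

$$\frac n{\sigma_n}\{T(\bar\beta^*-\hat\beta)-b_n\}\to_p0.$$

Also $T\sqrt n\,se=\Psi^{1/2}/\bar N+o_p(1)$, and the same holds in each draw. With the first claim of Lemma A.7, this gives

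$$\frac{\sqrt n}{\sigma_n}\frac{\tilde\beta-\beta}{se}\to_d\frac{\zeta X_\infty}{\Psi_\infty^{1/2}},\qquad \frac{\sqrt n}{\sigma_n}\frac{\hat\beta^{(r)}-\bar\beta^*}{se^{(r)}}\to_d\frac{\zeta X_\infty+(1-\zeta)\omega\Xi}{\Psi_\infty^{1/2}},\tag{A.13}$$

where $\Xi$ is independent of $(X_\infty,\Psi_\infty)$.

The bootstrap ratios are exchangeable, and any two have independent limits. By Chebyshev's inequality, the empirical distribution function of their scaled absolute values converges in probability at every continuity point of the limit. The convergence is uniform when the limit is continuous.

If $\zeta=1$, the two limits in (A.13) coincide and have no atoms, by Lemma A.8(c). The bootstrap $p$-value is then asymptotically uniform, which proves Theorem 1.

Now suppose $\zeta<1$ and $\omega>0$. By Lemma A.8(d), $N_\infty$ and $\Psi_\infty$ are positive constants. The bootstrap limit has a positive density, so the scaled critical value converges to a positive constant.

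If $\zeta=0$, the scaled sample statistic tends to zero, so $\varpi_{nT}\to0$. The interval has length of exact order $\sigma_n/(nT)\sim T^{-1-d/2}$. This proves (iii).

If $0<\zeta<1$, put $\kappa=(1-\zeta)\omega/\zeta=\lim\kappa_{nT}$. Then $\varpi_{nT}\to P(|X_\infty|>cv)$, where $cv>0$ solves $P(|X_\infty+\kappa\Xi|>cv)=\varpi$. For all $\varsigma>0$ and $y\ne0$,

$$P(|\varsigma Z_0|>cv)<P(|\varsigma Z_0+y|>cv).$$

By Lemma A.8(b), the limiting rejection probability is therefore strictly below $\varpi$.

The three cases together prove (i) and (ii). Part (iv) follows because $\varsigma=1$ when $\lambda_{\max}(\Sigma)=o(s_n)$. ∎

**Proof of Theorem 3.** Repeat the argument for (A.12) with $s_n$ in place of $\sigma_n$. Since $\theta<4$, the right side of (A.10) is $o_p(s_n)$ for small $\epsilon$. The average of $X_r/\bar N_r$ tends to zero as before.

For the remaining term, Lemma A.9, (A.11) and $\bar D_r^*\ge\bar N_r/2$ give

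$$\frac1R\sum_r\frac{G_{n,r}}{\bar D_r^*}=\frac{R^{-1}\sum_rG_{n,r}}{E\bar D^0}+O_p\Big(\frac nT\Big[\frac{T^{1/2}s_n}n+\frac1T\Big]\Big).$$

The last term is $o_p(s_n)$. The $G_{n,r}$ are IID with mean zero, so the first term on the right is $O_p(nT^{-d/2}R^{-1/2})=o_p(s_n)$. Hence

$$T\sqrt{\nu_n}(\tilde\beta-\beta)=X/\bar N+o_p(1).$$

By Lemma A.8(b), $X\to_dN(0,1)$. Finally, $\operatorname{tr}(\Sigma^2)\le Kn\lambda_{\max}(\Sigma)=o(n^2)$, so Lemma A.6 gives $\bar N-(6n)^{-1}\sum_i\sigma_{ui}^2\to_p0$. ∎
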